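# Coding Networks That Are Easy for Arc-Consistency Stay Easy Under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Dechter and Mateescu showed that the zero beliefs of iterative belief propagation (IBP) are those of arc-consistency. They suggested that coding networks are easy because arc-consistency is strong on them and their probabilities are extreme. This paper proves that these two properties do make inference tractable. Consider any network of binary parity constraints of size $N$, with arbitrary loops, degrees and hidden variables. If arc-consistency usually solves it when a random fraction $p$ of the observations is erased, then its posterior can be sampled in polynomial time, with expected error $O(1/N)$, on every symmetric channel with Bhattacharyya parameter at most $p/(40\ln N)$. In particular, every binary linear code with a polynomial-size peeling decoder has a polynomial-time decoder for errors of rate $\Omega(p^2/\log^2N)$. When arc-consistency solves only part of the network, the algorithm recovers that part, and its small beliefs remain sound. Examples show that the result fails for IBP itself and for non-linear constraints.

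## 1 INTRODUCTION AND MOTIVATION

This paper shows that, on coding networks, the power of arc-consistency survives when the zeros in the evidence are replaced by small probabilities. The proof uses arc-consistency to order the constraints so that a Markov chain can follow the posterior as they are added one by one.

Iterative belief propagation runs the poly-tree algorithm of [Pearl 1988] on networks with loops. [Dechter and Mateescu 2003] proved that its zero beliefs are sound, by identifying them with the values that arc-consistency removes from the *flat* network of allowed tuples. They hypothesized that small beliefs are also reliable when the flat network is easy for arc-consistency, and offered this as the explanation of IBP's success in coding. Later experiments did not support the hypothesis for general networks [Dechter et al. 2010]. For coding networks it leaves a basic question. There, arc-consistency is the peeling decoder for erasures [Luby et al. 2001]. Does its success imply that *any* efficient algorithm can handle noisy evidence?

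The answer is known to be yes under structural assumptions. When the computation is a tree of independent observations, erasure probabilities bound Bhattacharyya parameters. This covers locally tree-like codes [Khandekar 2002] and polar codes [Arıkan 2009]. For bounded-degree networks in which every variable is observed, efficient decoding at low noise was conjectured by [Lu et al. 2007], and [Zhao et al. 2026] give an efficient minimum-weight decoder. For codes in which every bit lies in at most two checks, [Tobias et al. 2026] give a posterior sampler whose running time depends on a susceptibility parameter. For general linear codes, [Hązła et al. 2021] show that decodability from erasures implies decodability from errors, but by exhaustive search. An efficient version of their theorem would decode random linear codes. Any efficient version is therefore expected to need something that separates arc-consistency from Gaussian elimination.

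We give a positive answer with no structural assumption. The price is a noise level smaller than the erasure rate by one logarithmic factor, measured by the Bhattacharyya parameter. We show that:

- if arc-consistency solves the network with non-negligible probability, then the true posterior can be sampled in polynomial time;
- any variables that arc-consistency usually determines are recovered under noise, with essentially the same failure probability;
- a value whose belief is at most $\theta$ is the transmitted one with probability at most about $\theta$.

The precise statement is Theorem 5.1. The algorithm is not IBP, and Example 5.3 shows that parallel IBP cannot take its place. We do not know whether the logarithm is needed for independent noise. For correlated noise we prove a similar theorem and show that a logarithmic loss is unavoidable.

The main new step is a bound on the number of ways in which two explanations of the evidence can differ (Theorem 4.1). Several of its ingredients come from earlier work. Growing a set by its first violated check appears in [Dumer et al. 2015], where the count depends on the weights of the checks. Ours does not. Merging in pairs recalls [Blum et al. 2003]. Counting sets by making each one the unique outcome of a random experiment follows the treatment of cutsets in [Easo et al. 2024]. The Markov chain analysis uses the path argument of [Jerrum and Sinclair 1989], and warm starts with a small exceptional set, as in [Lovász and Simonovits 1993, Huang et al. 2025].

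Section 2 gives the definitions and Section 3 orders the constraints. Section 4 develops the sampler. Section 5 proves the main theorem and examines its extensions and limits, and Section 6 concludes.

## 2 PRELIMINARIES AND BACKGROUND

**Parity networks.** A *parity network* $\mathcal N$ has a set $V$ of binary variables and a list of *constraints*. A constraint is a nonempty set $K\subseteq V$, and it requires $\sum_{v\in K}x_v=0$ over $\mathbb F_2$. The *size* of the network is $N=|V|+\sum_K|K|$. The variables in $O=\{1,\dots,n\}\subseteq V$ are *observed*, and the others are *hidden*. A *subnetwork* has the same variables and some of the constraints. Viewed as a belief network, $\mathcal N$ has a uniform root for each variable, a parity node instantiated to zero for each constraint, and a channel node for each observed variable.

We identify vectors of $\mathbb F_2^n$ with subsets of $O$. Thus $A+A'$ is the symmetric difference, and $a\cdot A$ is the parity of $|a\cap A|$.

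**Arc-consistency.** Let $R\subseteq O$ be a set of erased observations, and instantiate $O\setminus R$ according to some solution. Arc-consistency then works as follows. Initially the variables in $O\setminus R$ are *determined*. Whenever all variables of a constraint but one are determined, the last one becomes determined. By [Dechter and Mateescu 2003], these are the variables for which IBP infers a zero belief.

We write $R\sim\mu_p$ when each observation is erased independently with probability $p$. For $U\subseteq V$, let
$$\varphi(U)=\Pr_{R\sim\mu_p}[\text{some variable of }U\text{ remains undetermined}].$$

**Noisy evidence.** A solution $x$ is transmitted. The evidence consists of $y=x_O+e$ and reliabilities $\epsilon=(\epsilon_1,\dots,\epsilon_n)$, with $0<\epsilon_i\le 1/2$. The pairs $(\epsilon_i,e_i)$ are independent of one another and of $x$, and $\Pr[e_i=1\mid\epsilon_i]=\epsilon_i$. This is the usual description of a memoryless symmetric channel. Its *Bhattacharyya parameter* is
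$$B=\max_i\ \mathbb E\,2\sqrt{\epsilon_i(1-\epsilon_i)}.$$
The binary symmetric channel has constant $\epsilon_i$. The Gaussian channel with inputs $\pm1$ and variance $\sigma^2$ has $B=\exp(-1/(2\sigma^2))$.

Given $\epsilon$, the noise has law $P(z)=\prod_i\epsilon_i^{z_i}(1-\epsilon_i)^{1-z_i}$. The *posterior* of a network gives each of its solutions $\hat x$ probability proportional to $P(y+\hat x_O)$. Arithmetic operations and biased coin tosses have unit cost.

**Harris' inequality** [Harris 1960]. An event is *decreasing* if it is preserved when elements are removed from $R$. Under a product measure, decreasing events $F_1,\dots,F_j$ satisfy $\Pr[\bigcap_iF_i]\ge\prod_i\Pr[F_i]$.

## 3 ORDERING THE CONSTRAINTS BY ARC-CONSISTENCY

A list of *checks* $h_1,\dots,h_m\in\mathbb F_2^n$ defines the codes
$$C_t=\{c\in\mathbb F_2^n: h_1\cdot c=\dots=h_t\cdot c=0\},\qquad 0\le t\le m.$$

**DEFINITION 3.1 (known forms, gradual lists)** *A form $a\in\mathbb F_2^n$ is $t$-known given $R$ if $a\cdot c=0$ for every $c\in C_t$ with $c\subseteq R$. The list is $\lambda$-gradual if each $h_t$ is $(t-1)$-known with probability at least $1/2$ for $R\sim\mu_\lambda$.*

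A form is known when its value follows from the unerased observations and the checks listed so far. This can be tested by Gaussian elimination. The known forms are closed under addition. Being known is a decreasing event, and it is preserved when $t$ grows. The definition puts no bound on the weights of the checks.

Fix $0<p\le1$ and $0<\delta\le1/4$, and set
$$k=\lceil 8\ln(N/\delta)\rceil,\qquad \lambda=p/k.$$
Algorithm SELECT (Figure 1) eliminates hidden variables by labeling them with forms. It accepts a constraint only when the forms involved are likely to be known.

---

**Algorithm SELECT**

**Input:** $\mathcal N$, $p$, $\delta$.
**Output:** A subnetwork $\mathcal N'$, labels $a_v$ for some variables, and checks $h_1,\dots,h_m$.

Label each observed variable $i$ by the unit vector $a_i=\{i\}$. Start with no checks and no selected constraints. Repeat:

1. A *candidate* is a pair $(K,v)$ such that $K$ is unselected, $v\in K$, and all of $K\setminus\{v\}$ is labeled. Its form is $a_{K,v}=\sum_{u\in K\setminus\{v\}}a_u$.
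2. For each candidate, estimate by sampling the probability under $\mu_\lambda$ that its form is known relative to the current list. Stop if no estimate is at least $13/16$.
3. Take a candidate with estimate at least $13/16$, and select $K$. If $v$ is unlabeled, set $a_v=a_{K,v}$. Otherwise append the check $a_{K,v}+a_v$.

Figure 1: Algorithm SELECT.

---

There are at most $N$ rounds, each with at most $N$ candidates, and $m\le N$. Call the run *accurate* if every estimate is within $1/16$ of the truth. By Hoeffding's inequality, $O(\log(N/\delta))$ samples per estimate make the run accurate with probability at least $1-\delta$.

**THEOREM 3.1** *After an accurate run of SELECT:*

1. *The list is $\lambda$-gradual.*
2. *The solutions of $\mathcal N'$ are the assignments with $x_O\in C_m$ and $x_v=a_v\cdot x_O$ for every labeled $v$. The unlabeled variables are free.*
3. *With probability at least $1-\delta$ over $R\sim\mu_p$, every variable determined by arc-consistency on $\mathcal N$ has an $m$-known label, and every constraint whose variables are all determined is selected.*

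**Proof.** Every label is known with probability at least $3/4$ under $\mu_\lambda$. For unit vectors this holds because $\lambda\le1/4$, and for the other labels it holds by accuracy. A new check is the sum of two forms that are each known with probability at least $3/4$. This gives (1).

Claim (2) follows by induction, since selecting $K$ adds exactly the equation $x_v=a_{K,v}\cdot x_O$.

For (3), consider a candidate of the last round. Its form is $m$-known with probability at most $7/8$ under $\mu_\lambda$. A sample of $\mu_p$ can be coupled to contain $k$ independent samples of $\mu_\lambda$. Under $\mu_p$ the form is therefore $m$-known with probability at most $(7/8)^k\le\delta/N$. So, with probability at least $1-\delta$, no remaining candidate has an $m$-known form.

Fix such an $R$ and follow arc-consistency. The unerased observed variables have known labels. Suppose that $K$ determines $v$. By induction, all variables of $K\setminus\{v\}$ have known labels, so $a_{K,v}$ is known. Hence $(K,v)$ is not a remaining candidate, and $K$ is selected. It follows that $v$ is labeled and that $a_v+a_{K,v}$ vanishes on $C_m$. Thus $a_v$ is known. Finally, an unselected constraint with all its variables determined would give a remaining candidate with a known form. □

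## 4 SAMPLING ALONG A GRADUAL LIST

In this section $h_1,\dots,h_m$ is any $\lambda$-gradual list, with $n,m\le N$, and $\beta=\lambda/2$. We assume $n\ge1$, since otherwise there is nothing to sample.

### 4.1 CLUSTERS

The *level* of a nonempty set $A\subseteq O$ is the least $t$ with $h_t\cdot A=1$, or $\infty$ if $A\in C_m$.

The procedure MERGE$(S)$ starts from the partition of $S$ into singletons. At step $t=1,\dots,m$, it lists the current parts of level $t$ in order of their least elements. It merges the first with the second, the third with the fourth, and so on. A union formed at step $t$ has level greater than $t$. If the number of listed parts is odd, the last one is left over and is never touched again.

**DEFINITION 4.1 (clusters)** *A nonempty set $A$ is a cluster if MERGE$(A)$ ends with the single part $A$. The parts occurring in this run, including $A$, are its subclusters.*

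**Example 4.1** *Let $n=4$, with checks $\{1,2\}$, $\{3,4\}$, $\{2,3\}$. The clusters are the four singletons, the sets $\{1,2\}$ and $\{3,4\}$ of level 3, and the set $\{1,2,3,4\}$ of level $\infty$.*

**Proposition 1** *Every part $A$ occurring in MERGE$(S)$ is a cluster, and its subclusters are the parts of this run that lie inside $A$. If $S\in C_t$, then all parts present after step $t$ belong to $C_t$.*

**Proof.** Until $A$ is formed, the parts inside it are paired only with one another, and none is left over. Deleting the other pairs and the leftover part from each ordered list does not change this pairing. So MERGE$(A)$ performs the same merges.

For the second claim, suppose that all parts have level at least $u$ before step $u\le t$. Since $h_u\cdot S=0$, an even number of them have level $u$. After step $u$, all levels therefore exceed $u$. □

In particular, every word of $C_t$ is a disjoint union of clusters in $C_t$. The next theorem shows that there are few clusters.

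**THEOREM 4.1** *The following bounds hold, with the sums ranging over clusters.*

1. *For each $i\in O$, $\sum_{A\ni i}\beta^{|A|}\le1$. Hence $\sum_A\beta^{|A|}\le n$.*
2. *Let $W$ be a set of forms, and let $q$ be the probability under $\mu_\lambda$ that some form in $W$ is not $m$-known. If $q\le1/2$, then*
$$\sum_{A\in C_m:\ a\cdot A=1\text{ for some }a\in W}\beta^{|A|}\le q.$$

**Proof.** For a cluster $A$, let $I(A)$ consist of the steps at which MERGE$(A)$ makes a merge, together with the level of $A$ if it is finite. There are $|A|-1$ merges. So $|I(A)|\le|A|$, and $|I(A)|\le|A|-1$ when $A\in C_m$.

Draw $R\sim\mu_\lambda$. Let $G_A$ be the event that $A\subseteq R$ and that, for every $t\in I(A)$, the check $h_t$ is $(t-1)$-known given $R\setminus A$. Each of the latter conditions is decreasing, depends only on coordinates outside $A$, and has probability at least $1/2$. Harris' inequality gives
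$$\Pr[G_A]\ge\lambda^{|A|}2^{-|I(A)|}\ge\beta^{|A|}.$$

We claim that on $G_A$, the run MERGE$(R)$ consists of MERGE$(A)$ and MERGE$(R\setminus A)$ side by side. Suppose this holds before step $t$.

- If $t\in I(A)$, no part inside $R\setminus A$ has level $t$. Such a part would be a word $c\in C_{t-1}$ inside $R\setminus A$ with $h_t\cdot c=1$.
- If $t\notin I(A)$, no current part inside $A$ has level $t$. In MERGE$(A)$ such a part would be merged at step $t$ or left over, and only $A$ itself can be left over.

In both cases all parts of level $t$ lie on one side, which proves the claim. So on $G_A$ the set $A$ is a final part of MERGE$(R)$. The events $G_A$ with $i\in A$ are therefore disjoint, and (1) follows.

For (2), add to $G_A$ the condition that all of $W$ is $m$-known given $R\setminus A$. This is one more decreasing event of probability at least $1/2$. Since $|I(A)|\le|A|-1$, the resulting event still has probability at least $\beta^{|A|}$. On it, $A$ is the only final part in $C_m$ on which some form of $W$ is nonzero. These events are thus disjoint, and each implies that some form of $W$ is not $m$-known given $R$. □

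### 4.2 A MARKOV CHAIN THAT FLIPS CLUSTERS

From now on assume that $B\le\beta$ and that the transmitted word $x_O$ lies in $C_m$. Put
$$\Omega_t=y+C_t=e+C_t,\qquad \pi_t=P(\,\cdot\mid\Omega_t).$$
Thus $\pi_t$ is the posterior of the noise given the first $t$ checks. We will repeatedly use the following consequence of Bayes' rule.

> **(F)** Given $\epsilon$ and $\Omega_t$, the true noise $e$ has law $\pi_t$. Hence a sample $z$ from $\pi_t$, averaged over $e$, has law $P$ given $\epsilon$.

Let $r_z(A)=P(z+A)/P(z)$. For a sample $z$ as in (F),
$$\mathbb E\sqrt{r_z(A)}=\prod_{i\in A}\mathbb E\,2\sqrt{\epsilon_i(1-\epsilon_i)}\le\beta^{|A|}.$$
Markov's inequality and Theorem 4.1 give, for every $s>0$,
$$\mathbb E\,\#\{\text{clusters }A: r_z(A)\ge s\}\le n/\sqrt s.\tag{1}$$

Let $L\ge1$ be an integer and let $M=(n+1)L$.

**DEFINITION 4.2 (balanced clusters, tame states)** *A cluster is balanced at $z$ if each of its subclusters $A'$ has $1/L\le r_z(A')\le L$. A state $z$ is tame if at most $M$ clusters are balanced at $z$.*

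Whether $A$ is balanced depends only on the entries of $z$ in $A$. Flipping $A$ inverts all the ratios involved, so $A$ is balanced at $z$ exactly when it is balanced at $z+A$.

By Proposition 1, every balanced cluster other than a singleton is the disjoint union of two balanced clusters. We can therefore list the balanced clusters by starting from singletons and testing unions of pairs already found. We stop when nothing new appears or the count exceeds $M$. This decides tameness, and lists the balanced clusters of a tame state, in time polynomial in $N$ and $M$.

Define a chain $Q_t$ on $\Omega_t$ by
$$Q_t(z,z+A)=\frac{\min\{1,r_z(A)\}}{2M}$$
whenever $A\in C_t$ is a cluster balanced at $z$ and both $z$ and $z+A$ are tame. With the remaining probability the chain stays at $z$. It is reversible with respect to $\pi_t$ and stays put with probability at least $1/2$. Its eigenvalues therefore lie in $[0,1]$.

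**Proposition 2** *There is a function $\eta_t\ge0$ of the evidence, with $\mathbb E\eta_t\le3n/\sqrt L$, such that for all $f:\Omega_t\to[0,1]$ and all integers $T\ge1$,*
$$\operatorname{Var}_{\pi_t}(Q_t^Tf)\le n^2ML/T+\eta_t.$$

**Proof.** Draw $z,z'$ independently from $\pi_t$, and let $d=z+z'\in C_t$. Let $A_1,A_2,\dots$ be the parts present after step $t$ of MERGE$(d)$, in order of their least elements. Pad this sequence with empty sets to length $n$. The states
$$z_j=z+A_1+\dots+A_j$$
lie in $\Omega_t$ and lead from $z_0=z$ to $z_n=z'$.

Fix $j$. The map $(z,z')\mapsto(z_j,z_j+d)$ exchanges the entries of $z$ and $z'$ on a set that depends only on $d$. It is an involution of $\Omega_t^2$, and it preserves $P(z)P(z')$. Hence each $z_j$ has law $\pi_t$.

Call the pair *good* if all the $z_j$ are tame and all nonempty $A_j$ are balanced at $z$. Let $\eta_t$ be the probability, given the evidence, that the pair is not good.

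By (1) with $s=1/L$, the overall probability that some $z_j$ is not tame is at most $(n+1)n\sqrt L/M=n/\sqrt L$. If some $A_j$ is not balanced, then a cluster $A'\subseteq d$ has $r_z(A')>L$ or $r_{z'}(A')=1/r_z(A')>L$. By (1) with $s=L$, this has probability at most $2n/\sqrt L$. Thus $\mathbb E\eta_t\le3n/\sqrt L$.

Now fix the evidence. The state $z_{j-1}$ agrees with $z$ on $A_j$. For a good pair, every nontrivial step therefore has $Q_t(z_{j-1},z_j)\ge1/(2ML)$. Write
$$\mathcal E(f)=\tfrac12\sum_{u,u'}\pi_t(u)Q_t(u,u')(f(u)-f(u'))^2=\langle f,(I-Q_t)f\rangle_{\pi_t}.$$
Since $z_{j-1}$ has law $\pi_t$,
$$\mathbb E\big[\mathbf 1_{\rm good}\,(f(z_j)-f(z_{j-1}))^2\big]\le4ML\,\mathcal E(f).$$
The Cauchy–Schwarz inequality along the path gives
$$\operatorname{Var}_{\pi_t}f=\tfrac12\mathbb E(f(z)-f(z'))^2\le2n^2ML\,\mathcal E(f)+\eta_t.$$
Apply this to $Q_t^Tf$, which also takes values in $[0,1]$. By the spectral theorem, $\mathcal E(Q_t^Tf)\le\max_{0\le s\le1}s^{2T}(1-s)\le1/(2T)$. □

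### 4.3 ADDING THE CHECKS ONE AT A TIME

Proposition 2 does not give mixing from every initial state. Algorithm SAMPLE (Figure 2) uses each stage to produce a suitable start for the next. Its parameters are
$$J=\lceil2N/\delta\rceil,\quad \kappa=\frac{\delta}{4NJ},\quad L=\lceil(6n/\kappa^2)^2\rceil,\quad T=\lceil2n^2ML/\kappa^2\rceil.$$

---

**Algorithm SAMPLE**

**Input:** The checks $h_1,\dots,h_m$ and the evidence $(y,\epsilon)$.
**Output:** A state $z\in\Omega_m$.

Draw $z$ from $P$. For $t=1,\dots,m$:

1. Make up to $J$ trials. A trial succeeds if $z\in\Omega_t$, and this ends the trials. After a failed trial, apply $T$ steps of $Q_{t-1}$ to $z$.
2. If all $J$ trials failed, set $z=y$.
3. Apply $T$ steps of $Q_t$ to $z$.

Figure 2: Algorithm SAMPLE.

---

**THEOREM 4.2** *Suppose that the list is $\lambda$-gradual and $B\le\lambda/2$. Then SAMPLE runs in time polynomial in $N/\delta$. The total variation distance between its output law and $\pi_m$ is at most $\delta$ in expectation over the evidence.*

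**Proof.** The time bound follows from the choice of parameters. Put $\gamma_t=(n^2ML/T+\eta_t)^{1/2}$. By Jensen's inequality, $\mathbb E\gamma_t\le\kappa$. By Proposition 2, every $f:\Omega_t\to[0,1]$ satisfies
$$\|Q_t^Tf-\pi_t(f)\|_{L^1(\pi_t)}\le\gamma_t.\tag{2}$$

Fix the evidence, and suppose that stage $t$ starts from an exact sample of $\pi_{t-1}$. Let $\alpha=\pi_{t-1}(\Omega_t)$. Let $f_j(z)$ be the probability that the first $j$ trials fail when the stage starts at $z$. Then $f_0=1$ and $f_{j+1}=\mathbf 1_{\Omega_{t-1}\setminus\Omega_t}\,Q_{t-1}^Tf_j$. By (2),
$$\pi_{t-1}(f_{j+1})\le(1-\alpha)\pi_{t-1}(f_j)+\gamma_{t-1}.$$
All trials therefore fail with probability $\rho\le(1-\alpha)^J+J\gamma_{t-1}$.

If the trials were never stopped, each tested state would have law $\pi_{t-1}$. So the probability that the first success occurs at a given $u\in\Omega_t$ is at most $J\pi_{t-1}(u)\le J\pi_t(u)$. Write this probability as $Jg(u)\pi_t(u)$, where $0\le g\le1$ and $J\pi_t(g)=1-\rho$.

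By reversibility, step 3 turns this measure into $J(Q_t^Tg)\pi_t$. By (2), the result is within $J\gamma_t$ of $(1-\rho)\pi_t$ in $\ell^1$. The output law of the stage is thus within total variation distance
$$(1-\alpha)^J+J(\gamma_{t-1}+\gamma_t)\tag{3}$$
of $\pi_t$.

To average the first term, condition on $\epsilon$ and $\Omega_{t-1}$, and let $s=\pi_{t-1}(h_t\cdot z=1)$. By (F), the bit $h_t\cdot e$ equals 1 with probability $s$, and then $\alpha=s$. Otherwise $\alpha=1-s$. The conditional mean of $(1-\alpha)^J$ is therefore
$$s(1-s)^J+(1-s)s^J\le1/J.$$

Markov kernels do not increase total variation distance, so the errors (3) add over the stages. Their expected sum is at most $N(1/J+2J\kappa)\le\delta$. □

## 5 FROM ZEROS TO SMALL PROBABILITIES

The complete algorithm runs SELECT, which does not look at the evidence, and then SAMPLE. It sets $\hat x_O=y+z$, sets $\hat x_v=a_v\cdot\hat x_O$ for labeled variables, and gives the unlabeled variables independent uniform values.

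Let $Bel'$ be the exact posterior of the selected subnetwork $\mathcal N'$. Thus $Bel'(x_U)$ is the belief it assigns to the transmitted values on $U$.

**THEOREM 5.1** *Let $\mathcal N$ be any parity network of size $N$. Let $0<p\le1$ and $0<\delta\le1/4$, and suppose that*
$$B\le\frac{p}{20\ln(N/\delta)}.$$
*The algorithm runs in time $(N/\delta)^{O(1)}$, with an absolute constant in the exponent. With probability at least $1-\delta$ over the coins of SELECT, the following hold for every transmitted solution $x$.*

1. *(Sampling) The law of $\hat x$ is within expected total variation distance $\delta$ of $Bel'$.*
2. *(Exactness) If arc-consistency determines all variables with probability greater than $\delta$ at erasure rate $p$, then $\mathcal N'=\mathcal N$. Hence $Bel'$ is the true posterior.*
3. *(Inference power) If $U\subseteq V$ and $\varphi(U)+\delta\le1/2$, then $\mathbb E[1-Bel'(x_U)]\le\varphi(U)+\delta$.*
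4. *(Soundness of small beliefs) For every variable $v$ and every $0\le\theta<1/2$, $\Pr[Bel'(x_v)\le\theta]\le\theta$.*

**Proof.** Assume that the run of SELECT is accurate. Since $2k\le20\ln(N/\delta)$, we have $B\le\lambda/2=\beta$. By Theorem 3.1(2), $x_O\in C_m$, and an exact sample $z$ from $\pi_m$ produces an exact sample from $Bel'$. Claim (1) now follows from Theorems 3.1(1) and 4.2.

For (2), the event that all variables are determined must intersect the event of Theorem 3.1(3). So every constraint is selected.

For (3), Theorem 3.1(3) shows that all variables of $U$ are labeled. It also shows that $W=\{a_v:v\in U\}$ fails to be $m$-known with probability at most $\varphi(U)+\delta$ under $\mu_p$. The same bound holds under $\mu_\lambda$, because $\lambda\le p$.

Let $z$ be an exact sample from $\pi_m$. The corresponding solution differs from $x$ on $U$ exactly when $a\cdot(z+e)=1$ for some $a\in W$. By Proposition 1, $z+e$ then contains a cluster $A\in C_m$ with $a\cdot A=1$.

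The event $A\subseteq z+e$ says that $z$ and $e$ are complementary on $A$. By (F), both have law $P$ given $\epsilon$. Let $P_A$ be the marginal of $P$ on $A$, and let $\bar u$ be the complement of $u\in\{0,1\}^A$. Then
$$\Pr[A\subseteq z+e]\le\mathbb E\sum_u\min\{P_A(u),P_A(\bar u)\}\le\mathbb E\sum_u\sqrt{P_A(u)P_A(\bar u)}\le B^{|A|}.$$
A union bound and Theorem 4.1(2) give (3).

For (4), an unlabeled variable has belief $1/2$. For a labeled variable, $Bel'(x_v)=\pi_m\{z:a_v\cdot z=a_v\cdot e\}$. By (F), this is the conditional probability of the value that the bit $a_v\cdot e$ actually takes. At most one value of a bit has probability at most $\theta$, and that value occurs with probability at most $\theta$. □

Beliefs are computed by averaging independent runs of SAMPLE. With $\lceil\delta^{-2}\rceil$ runs, each marginal of $Bel'$ is obtained with expected absolute error at most $2\delta$.

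**Corollary 1 (erasure decoders give error decoders)** *Suppose that $N\ge4$ and that arc-consistency recovers $x_O$ from erasures of rate $p$ with failure probability $\varphi\le1/4$. Then a polynomial-time algorithm recovers $x_O$ with failure probability at most $\varphi+3/N$ on each of the following channels:*

- *the binary symmetric channel with error rate at most $\big(p/(80\ln N)\big)^2$;*
- *the Gaussian channel with $\sigma^{-2}\ge2\ln\ln N+2\ln(40/p)$.*

**Proof.** Take $\delta=1/N$ and $U=O$. Both channels have $B\le p/(40\ln N)$. Add the probability of an inaccurate selection to the errors in claims (1) and (3). □

The erasures can also be kept, with only the zeros of the remaining evidence perturbed.

**Corollary 2 (stability)** *Suppose that each observation is independently erased with probability $p'<p$, and otherwise passes through a channel with $B\le(p-p')/(20\ln(N/\delta))$. Then any set $U$ is recovered in time $(N/\delta)^{O(1)}$ with failure probability at most $2\varphi(U)+4\delta$.*

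**Proof.** Declare the erased variables hidden, and apply Theorem 5.1 with erasure rate $(p-p')/(1-p')\ge p-p'$. Let $\varphi'$ be the failure probability of arc-consistency on $U$ in this network. Its mean over the erased set is $\varphi(U)$. The algorithm fails with probability at most $2\delta+2(\varphi'+\delta)$, a bound that is trivial when $\varphi'+\delta>1/2$. Now average over the erased set. □

### 5.1 THE RESULT HOLDS FOR JOIN-GRAPH PROPAGATION

The zeros of iterative join-graph propagation [Dechter et al. 2002] are those of relational arc-consistency on the join-graph [Dechter and Mateescu 2003]. Because hidden variables are unrestricted, this stronger form of propagation is also covered.

**Proposition 3** *Suppose that a join-graph for $\mathcal N$ has $r$ nodes, each with at most $i$ variables. Then $\mathcal N$ extends to a parity network of size $N+O(r4^i)$, with the same posterior on $V$, on which arc-consistency determines every variable that relational arc-consistency determines.*

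**Proof.** Introduce one variable $x_S$ for each nonempty set $S$ contained in some node, identifying $x_{\{v\}}$ with $x_v$. For distinct $S,S'$ in a common node, impose $x_S+x_{S'}+x_{S\triangle S'}=0$. For each original constraint $K$, impose $x_K=0$. Every solution extends uniquely, by $x_S=\sum_{v\in S}x_v$.

The relations computed by relational arc-consistency are nonempty affine spaces. We claim that $x_S$ becomes determined whenever the parity of $S$ is constant on one of them. Initially, the constant parities are spanned by constraints and instantiated variables. A projection keeps those supported in the arc label. A join replaces the constant parities of its arguments by their span, which the ternary constraints generate. The claim follows by induction. □

Thus Theorem 5.1, applied to the extended network, covers polynomial-size join-graphs with $i=O(\log N)$.

### 5.2 CORRELATED NOISE

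Call the noise *$\varepsilon$-sparse* if $\Pr[S\subseteq e]\le\varepsilon^{|S|}$ for every $S\subseteq O$. This is also known as local stochastic noise. It includes the case in which an adversary controls the values at a random $\varepsilon$-fraction of the positions. The noise may depend on $x$ but not on the coins of SELECT. The decoder sees only $y$.

**THEOREM 5.2** *Let $\beta=p/(2k)$, and suppose that the noise is $\varepsilon$-sparse with $\varepsilon\le\beta^{10}/64$. After an accurate run of SELECT, a deterministic procedure running in time $(N/\delta)^{O(1)}$ finds, with probability at least $1-\delta$, a solution of $\mathcal N'$ whose observed part is nearest to $y$. If $\varphi(U)+\delta\le1/2$, its output agrees with $x$ on $U$ with probability at least $1-\varphi(U)-2\delta$.*

**Proof.** Let $\omega(z)=\sum_{i\in z}(1+2^{-i})$, which is the Hamming weight with ties broken. Let $z_t$ be the unique minimizer of $\omega$ on $\Omega_t$, so that $z_0=\emptyset$.

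*Consecutive minimizers differ by one cluster.* If $z_{t-1}\in\Omega_t$, then $z_t=z_{t-1}$. Otherwise $z_{t-1}+z_t$ has level $t$. By Proposition 1, it is the disjoint union of a cluster $A$ of level $t$ and a word $D\in C_t$. Adding $D$ to both $z_{t-1}$ and $z_t$ keeps them in their respective cosets and preserves the sum of their weights. Uniqueness forces $D=\emptyset$. So $z_t=z_{t-1}+A$, and at least half of $A$ lies in one of $z_{t-1}$ and $z_t$.

*The minimizers are sparse.* Call $A$ *heavy* if $|A\cap e|\ge|A|/2$, and put $b=2\sqrt\varepsilon\le\beta^5/4$. A union bound over subsets shows that disjoint sets $A_1,A_2,\dots$ are all heavy with probability at most $\prod_jb^{|A_j|}$.

Split $z_t+e$ into clusters in $C_t$. Each is heavy, since otherwise flipping it would reduce the weight of $z_t$. The singletons in $z_t\cap e$ are heavy too. Thus $z_t$ is covered by disjoint heavy clusters.

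If $S\subseteq z_t$, list the covering clusters that meet $S$, always taking next the one that contains the least uncovered element of $S$. Over all possible such lists, the sum of $\prod_j\beta^{|A_j|}$ is at most 1. This follows from Theorem 4.1(1), by induction on the number of uncovered elements. Every list has $\sum_j|A_j|\ge|S|$, so
$$\Pr[S\subseteq z_t]\le(b/\beta)^{|S|}.$$
Consequently $z_t$ contains at least half of a given set $A$ with probability at most $2^{|A|}(b/\beta)^{|A|/2}\le\beta^{2|A|}$.

*The procedure.* Let $w=\lfloor\ln(N^2/\delta)/\ln(1/\beta)\rfloor$. By Theorem 4.1(1), the probability that some $z_t$ contains at least half of a cluster of size greater than $w$ is at most $mn\beta^{w+1}\le\delta$. There are at most $n\beta^{-w}\le N^3/\delta$ clusters of size at most $w$, and they can be listed by testing unions of pairs.

Start with $z=\emptyset$. For $t=1,\dots,m$, if $z\notin\Omega_t$, replace $z$ by the $\omega$-lightest $z+A$, where $A$ ranges over listed clusters of level $t$. Report failure if there is none. With probability at least $1-\delta$, this computes every $z_t$. Output $y+z$, extended by the labels.

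If the solution given by $z_m$ is wrong on $U$, then some heavy cluster $A\in C_m$ has $a_v\cdot A=1$ for some $v\in U$. As in the proof of Theorem 5.1(3), this has probability at most $\varphi(U)+\delta$. □

We have not optimized the exponent 10. The next example shows that a logarithmic loss cannot be avoided.

**Example 5.1** *Take a hidden variable $v$ and $\ell2^\ell$ disjoint blocks of $\ell$ observed variables. Constrain the sum of each block to equal $x_v$, so that $\log_2N\sim\ell$. At $p=1/2$, arc-consistency determines $v$ unless every block contains an erasure. This has probability $(1-2^{-\ell})^{\ell2^\ell}\le\exp(-\ell)$.*

*Let the noise be empty with probability $1/2$, and otherwise flip one independently and uniformly chosen position in each block. This noise is $(1/\ell)$-sparse. For a uniformly random solution, $y$ is independent of $x_v$. No algorithm can therefore tolerate $\varepsilon=1/\ell\sim1/\log_2N$ in Theorem 5.2.*

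### 5.3 WHAT CANNOT BE GENERALIZED

The first example shows that the theorem is special to linear constraints. Its flat network is acyclic, Max-closed and implicational, so it belongs to three tractable classes considered by [Dechter and Mateescu 2003].

**Example 5.2 (non-linear constraints)** *A uniform binary root $X$ has conditionally independent observed children $U_1,\dots,U_s,W_1,\dots,W_s$. Put $a=(2\ln s)/s$. If $X=1$, every $W_j$ equals 1, and each $U_j$ equals 1 with probability $a$. If $X=0$, every $U_j$ equals 0, and each $W_j$ equals 0 with probability $a$. The flat constraints are $U_j\le X\le W_j$. At $p=1/2$, arc-consistency determines $X$ except with probability $(1-a/2)^s\le1/s$.*

*Now flip each observation with probability $\varepsilon=s^{-1/2}$. Every output is a Bernoulli variable whose parameter lies in $[\varepsilon,1-\varepsilon]$ and changes by at most $a$ with $X$. The relative entropy between the two laws of the evidence is at most $2sa^2/(\varepsilon(1-\varepsilon))$, which tends to zero. Even at polynomially small noise, nothing can be learned about $X$.*

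The second example shows that IBP can be certain and wrong on a network satisfying all the hypotheses of Theorem 5.1.

**Example 5.3 (IBP)** *Build $s\ge16$ copies of the following gadget, with $r=\lceil2\log_2s\rceil$. An observed variable $u$ is joined to a hidden variable $u'$ by three parallel equality constraints. A path of $r$ equalities through hidden variables joins $u$ to a hidden variable $w$. Finally, $r$ further observed variables are each constrained to equal $w$. Add a hidden variable $v$ constrained to equal the sum of the $s$ copies of $u$. Then $N=O(s\log s)$. At $p=1/2$, arc-consistency determines every variable with probability at least $1-s2^{-r}\ge1-1/s$.*

*Run IBP on the factor graph with parallel updates and uniform initial messages, on a binary symmetric channel with error rate $\varepsilon$. Write messages as log-likelihood ratios, and put $\Lambda=\ln((1-\varepsilon)/\varepsilon)$. Since $v$ is hidden and lies in only one constraint, that constraint sends zero to every gadget.*

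*Let $H_t$ be the evidence $\pm\Lambda$ at $u$ plus the message arriving along the path at time $t$. The path message is zero for $t\le r$ and always has magnitude at most $r\Lambda$. Let $g_t$ be the message from $u$ to $u'$ along each parallel constraint. Then $g_{t+1}=H_t+4g_{t-1}$, with $g_0=g_{-1}=0$, so*
$$g_{t+1}=\sum_{0\le j\le t/2}4^jH_{t-2j}.$$
*The evidence at $u$ contributes at least $2^{t-1}\Lambda$ in magnitude. The path contributes at most $\frac43r2^{t-r}\Lambda\le2^{t-2}\Lambda$. So the messages leaving $u$ diverge toward the value $y_u$, whatever the other observations are.*

*The belief at $v$ therefore converges to a point mass on the sum of the $s$ values $y_u$. This sum is wrong with probability $(1-(1-2\varepsilon)^s)/2$, which tends to $1/2$ for $\varepsilon=s^{-1/2}$. On the same channel, the algorithm of Theorem 5.1 recovers every variable with probability tending to one.*

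## 6 CONCLUSIONS

For coding networks, the two properties singled out by Dechter and Mateescu suffice for tractable inference. If arc-consistency solves a parity network under erasures and the evidence is sufficiently extreme, the true posterior can be sampled in polynomial time, whatever the graph. The reason is that arc-consistency lets the checks be ordered so that each is usually implied by the earlier ones and the unerased observations. Such an order leaves few ways for two explanations of the evidence to differ.

Two limitations remain. The polynomial has large degree, so the algorithm establishes tractability but is not a practical decoder. Also, Theorem 5.1 requires $B=O(p/\log N)$, whereas on trees $B\le p$ suffices. The logarithm enters only through Theorem 3.1. Example 5.1 shows that a logarithmic loss is needed for correlated noise. Whether it can be removed for independent noise is open.
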